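# Testing hypotheses on a tree under weaker dependence: simultaneous control and exact worst-case error rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the error guarantee of TreeBH, the procedure of Bogomolov, Peterson, Benjamini and Sabatti for hypotheses arranged in a tree. Under their positive dependence assumption, we show that the error is controlled at all levels of resolution simultaneously. We then determine exactly what is lost without that assumption. If it is retained on the first $k$ levels, and below them is imposed on the true nulls of level $\ell$ only, the selective false discovery rate at target $q$ is at most
$$q\sum_{s=0}^{\ell-k}\frac{\log^s(1/q)}{s!}.$$
This holds for a tree of any size, and for any choice of discoveries below level $k$ that respects the thresholds. The bound is the exact worst case for every $q$, $k$ and $\ell$. For $k=0$ and small $q$, no procedure that retains the discoveries of TreeBH can improve its leading term. If the true nulls are instead pairwise independent, the worst case is asymptotic to $\ell q\log(1/q)$.

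## Introduction

Large studies report their findings at several resolutions: a variant, the genes it regulates and the tissues where it does so, or a bacterial phylum and the genera within it. Control of the false discovery rate (FDR) [2] at one resolution does not carry over to another. Building on [3, 4], Bogomolov, Peterson, Benjamini and Sabatti [1] defined a selective FDR for each level of a tree and proposed TreeBH to control it. Their main result, Theorem 1 of [1], assumes that each true null $p$-value is positively dependent, in the sense of [5], with its siblings and with the siblings of all its ancestors.

This assumption can be hard to justify. It involves the false nulls, whose joint behaviour is seldom known. It also links $p$-values at different levels, which may come from quite different statistics. Even Simes combinations of positively dependent $p$-values need not be positively dependent [6]. Theorem 3 of [1] avoids the last difficulty, but needs positive dependence among all the leaves, null or not. Under arbitrary dependence, Theorem 4 of [1] applies a correction that grows with the size of the tree.

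More is known for a single family. Su [7] proved that positive dependence among the true nulls alone bounds the FDR of the Benjamini–Hochberg (BH) procedure by $q+q\log(1/q)$. He also showed that independent nulls attain this bound asymptotically as $q\to0$. Chi, Ramdas and Wang [8] gave a bound of the same order under negative dependence, and [9, 10] study Gaussian and conditionally independent models. A second line of work uses e-values to enlarge the rejection set of BH and related procedures under unchanged assumptions [11, 12, 13]. For groups of hypotheses, [14, 6] provide superuniformity lemmas for combined $p$-values. To our knowledge, no bound free of the size of the tree is available for TreeBH when only the true nulls are constrained.

Here we prove a bound that has Theorem 1 of [1] and Su's theorem as two boundary cases, and we show that it is exact. At the first boundary it yields simultaneous control over levels at no cost. At the second it shows that Su's bound is sharp at every $q$. We also find a phenomenon that a single family does not show. Positively dependent nulls can *multiply* the logarithmic losses of successive levels, whereas independent nulls can only *add* them.

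Section 1 fixes notation and Section 2 describes the error rates. Section 3 states the guarantees, and Section 4 shows that they cannot be improved. The proofs are in the Supplementary Material. Results of [1] are numbered as in its arXiv version.

## 1 Trees and selections

The hypotheses $H_j$, with $p$-values $p_j$, are indexed by the nodes of a finite tree with levels $1,\dots,L$. The root $0$ is at level $0$ and is not tested. Every descendant of a true null is a true null. The children of $i$ form the family $\mathcal F_i$, of size $m_i$. We write $|j|$ for the level of $j$, and $0=j_0,j_1,\dots,j_{|j|}=j$ for the path to $j$.

A *selection* is a set $S$ of nodes that contains the root and the parent of each of its other elements. Put $r_i=|S\cap\mathcal F_i|$ and
$$w_j=\prod_{h<|j|}\frac1{m_{j_h}},\qquad u_j=\prod_{h<|j|}\frac1{r_{j_h}},\qquad \rho_j=\frac{w_j}{u_j}=\prod_{h<|j|}\frac{r_{j_h}}{m_{j_h}}.$$
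The last two quantities are defined for $j\in S$, and $w_0=u_0=\rho_0=1$.

An *antichain* is a set of nodes none of which is an ancestor of another. For an antichain $A$, let $A_i$ be the set of its elements that equal $i$ or descend from $i$. Then $\sum_{j\in A_i}w_j\le w_i$ and $\sum_{j\in A\cap S}u_j\le1$.

## 2 Error rates

Given $S$, let a random walk start at the root and move at each step to a uniformly chosen selected child, stopping when there is none. It visits $j\in S$ with probability $u_j$. It therefore visits an antichain $A$ with probability
$$\mathrm{Err}_A(S)=\sum_{j\in A\cap S}u_j .$$
Let $\mathcal N^\ell$ be the set of true nulls at level $\ell$. The error measures of [1] are
$$\mathrm{sFDP}^\ell=\mathrm{Err}_{\mathcal N^\ell}(S),\qquad \mathrm{sFDR}^\ell=\mathbb E(\mathrm{sFDP}^\ell).$$

We also consider the antichain $\mathcal N^*$ of *topmost* true nulls, those with no true null among their ancestors at levels $\ge1$. Define
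$$\mathrm{sFDP}^*=\mathrm{Err}_{\mathcal N^*}(S),$$
the probability that the walk ever meets a true null. Attention to topmost nulls is borrowed from hierarchical control of the familywise error rate [15].

**Remark 1.** For every antichain $K$ of true nulls, even one chosen after seeing the data, $\mathrm{Err}_K(S)\le \mathrm{sFDP}^*$. In particular $\max_\ell\mathrm{sFDP}^\ell\le\mathrm{sFDP}^*$. A bound on $\mathbb E(\mathrm{sFDP}^*)$ thus allows the reported resolution to be chosen post hoc, and differently in different branches.

## 3 Testing strategy

### 3.1 TreeBH and compliant selections

Fix targets $q^{(1)},\dots,q^{(L)}\in(0,1)$ and write $q_j=q^{(|j|)}$. TreeBH works down from the root. For each selected $i$, it applies BH to $\mathcal F_i$ at level $q^{(|i|+1)}\rho_i$ and selects the rejected children. Every selected $j\neq0$ then satisfies
$$p_j\le q_j\rho_j. \tag{1}$$
This is a tree version of self-consistency [16], also called compliance [17].

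Let $\mathfrak S_k(A)$ be the collection of selections $S$ that agree with TreeBH on levels $1,\dots,k$ and satisfy (1), with $\rho_j$ computed from $S$, for all $j\in A\cap S$. It contains the TreeBH selection. Subject to (1), it allows the nodes below level $k$ to be chosen in any way.

### 3.2 Error rate control

A $p$-value is *valid* if $\mathbb P(p_j\le t)\le t$ for all $t\ge0$. A vector $Y$ is *positively dependent on* $p_j$ if $\mathbb P(Y\in D\mid p_j\le t)$ is nondecreasing in $t$ for every increasing set $D$. This is implied by the PRDS property [5], in which one conditions on $p_j=t$.

**Definition 1.** An antichain $A$ of true nulls satisfies condition $C_k$ if the following holds for every $j\in A$, with $i=j_{\min(k,|j|)}$. The $p$-value $p_j$ is valid, and the vector made of

- the $p$-values of the siblings of $i_1,\dots,i_{|i|}$, and
- the $p$-values $p_a$, $a\in A_i$,

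is positively dependent on $p_j$.

For $A=\mathcal N^\ell$, condition $C_\ell$ follows from the assumptions of Theorem 1 of [1]. Condition $C_0$ asks only that the true nulls of level $\ell$ be valid and positively dependent among themselves. For example, it holds for one-sided tests on jointly Gaussian statistics whose *null* coordinates are nonnegatively correlated, whatever $p$-values are used at the other levels. The conditions are not nested, since $C_0$ compares nulls in different families.

Let $U_0,U_1,\dots$ be independent uniform variables and set
$$\Psi_d(x)=\mathbb P(U_0U_1\cdots U_d\le x).$$
Thus $\Psi_d(x)=x\sum_{s=0}^d\log^s(1/x)/s!$ for $0<x\le1$, and $\Psi_d(x)=1$ for $x\ge1$.

**Theorem 1.** *Let $A$ be a fixed antichain of true nulls at levels $1,\dots,\ell$. Suppose that it satisfies $C_k$, where $0\le k\le\ell$, and put $q_A=\sum_{j\in A}w_jq_j$. Then*
$$\mathbb E\Big[\max_{S\in\mathfrak S_k(A)}\mathrm{Err}_A(S)\Big]\le\Psi_{\ell-k}(q_A).$$
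*In particular, TreeBH has $\mathrm{sFDR}^\ell\le\Psi_{\ell-k}(q^{(\ell)})$ if $\mathcal N^\ell$ satisfies $C_k$. It has $\mathbb E(\mathrm{sFDP}^*)\le\Psi_{L-k}(\max_hq^{(h)})$ if $\mathcal N^*$ satisfies $C_k$.*

Since $\Psi_0(q)=q$, taking $A=\mathcal N^\ell$ and $k=\ell$ gives Theorem 1 of [1]. Taking $\ell=1$ and $k=0$ gives Theorem 3 of [7]. In the settings of [1] we obtain more than was proved there.

**Corollary 1.** *TreeBH satisfies*
$$\mathbb E\Big[\max_\ell\mathrm{sFDP}^\ell\Big]\le\mathbb E(\mathrm{sFDP}^*)\le\max_\ell q^{(\ell)}$$
*in each of the following cases.*

1. *The assumptions of Theorem 1 of [1] hold. It is enough that they hold at the topmost true nulls.*
2. *Each parent $p$-value is the Simes combination [18] of those of its children, and the leaf $p$-values are valid and PRDS on the true null leaves. In this case also $\mathrm{sFDR}^\ell\le q^{(\ell)}$ for every $\ell$, for arbitrary targets.*

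Theorem 3 of [1] covers the levels $\ell<L$ of case 2 only when all targets are equal.

The dependence on depth is much milder for independent nulls, and pairwise independence suffices.

**Theorem 2.** *Let $A$ be a fixed antichain of true nulls at levels $1,\dots,\ell$, with valid $p$-values such that*
$$\mathbb P(p_j\le s,\ p_{j'}\le t)\le\mathbb P(p_j\le s)\,\mathbb P(p_{j'}\le t)$$
*for all distinct $j,j'\in A$ and all $s,t$. Put $q=\max_{j\in A}q_j$. Then, with no assumption on any other $p$-value,*
$$\mathbb E\Big[\max_{S\in\mathfrak S_0(A)}\mathrm{Err}_A(S)\Big]\le\ell q\log(1/q)+\tfrac52(\ell+1)q .$$

**Remark 2.** To guarantee $\mathrm{sFDR}^\ell\le\gamma$ under $C_k$, run TreeBH with $q^{(\ell)}=\exp(-c/2)$, where $c$ is the $1-\gamma$ quantile of $\chi^2_{2(\ell-k+1)}$. For $\gamma=0.05$ and $\ell-k=0,1,2,3$, this gives about $0.05$, $0.0087$, $0.0018$ and $0.00043$.

When $\ell-k=1$, this target exceeds the harmonically corrected one of [1] once a regular tree has more than about 200 hypotheses at level $\ell$. When $\ell-k\ge2$, the harmonic correction remains cheaper at customary sizes. The next section shows that this cost is unavoidable in a guarantee for trees of all sizes.

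## 4 Examples attaining the bounds

**Theorem 3.** *Fix $\ell\ge1$, $0\le k\le\ell$ and the targets. Consider all trees with $\ell$ levels and all distributions for which $\mathcal N^\ell$ satisfies $C_k$. Over this class, the supremum of the $\mathrm{sFDR}^\ell$ of TreeBH equals $\Psi_{\ell-k}(q^{(\ell)})$.*

*The supremum is approached by examples in which all null $p$-values are uniform, each parent is the intersection of its children, and $C_k$ holds in the PRDS sense. If $\ell-k\ge2$, the whole vector of level-$\ell$ $p$-values, false nulls included, can be taken to be PRDS on the true nulls.*

The last assertion shows that the cross-level part of the assumption in [1] is essential. With two levels and target $0.05$, $\mathrm{sFDR}^2$ can approach $\Psi_2(0.05)\approx0.42$ even though the entire second level is PRDS.

One might hope to avoid the loss by making further rejections, which would dilute the errors. Asymptotically, this does not help.

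**Theorem 4.** *Fix $\ell\ge1$. Consider a possibly randomized procedure, defined on all trees with $\ell$ levels, whose selection always contains that of TreeBH with all targets equal to $q$. Suppose that, for each $h\le\ell$, it has $\mathrm{sFDR}^h\le\gamma$ whenever $\mathcal N^h$ satisfies $C_0$. Then*
$$\gamma\ge\frac{\eta\,\Psi_\ell(q/\eta)}{1+\ell\eta}\qquad\text{for every }\eta\in(0,1].$$
*Consequently $\gamma\ge(1-o(1))\Psi_\ell(q)$ as $q\to0$.*

The leading constant in Theorem 2 is also exact.

**Theorem 5.** *Fix $\ell\ge1$ and let $q=q^{(\ell)}\to0$. Over all trees with $\ell$ levels and all distributions with independent uniform null $p$-values, the supremum of the $\mathrm{sFDR}^\ell$ of TreeBH is $(1+o(1))\,\ell q\log(1/q)$.*

Suppose then that only the true nulls are constrained. The worst case is asymptotic to $q\log^\ell(1/q)/\ell!$ under positive dependence, and to $\ell q\log(1/q)$ under independence. These expressions agree only for $\ell=1$.

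## Conclusions

Under the assumptions of [1], TreeBH protects all resolutions at once. When those assumptions are dropped below some level, each further level raises the degree of the worst-case polynomial in $\log(1/q)$ by exactly one, and the size of the tree plays no role.

Our extremal examples use very large families and adversarial false nulls, so they need not reflect typical data. We have not determined the exact worst case for a fixed tree. Nor have we treated all patterns in which positive dependence fails at one level and resumes below it.

## Supplementary Material

### Proof of Theorem 1

Define an iterated Simes statistic that uses only the $p$-values in $A$. Set $T_i=p_i/q_i$ if $i\in A$, and $T_i=\infty$ if $A_i=\emptyset$. Otherwise set
$$T_i=\min_{1\le s\le m_i}\frac{m_iT_{(s)}}s,$$
where $T_{(1)}\le\dots\le T_{(m_i)}$ are the values at the children of $i$. Let $W_d$ be a product of $d$ independent uniform variables, independent of the data, with $W_0=1$. We write $\mathbb P_W$ and $\mathbb E_W$ for integration over $W_d$ alone.

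The first lemma is deterministic. Its case $d=1$ is the inequality behind Su's theorem [7].

**Lemma 1.** *Let $S$ satisfy (1) on $A\cap S$. Let $i\in S$, and suppose that $A_i$ lies at most $d$ levels below $i$. Then the probability $\pi_i$ that the walk started at $i$ visits $A$ satisfies*
$$\pi_i\le\mathbb P_W(W_dT_i\le\rho_i).$$

*Proof.* If $i\in A$, then (1) gives $T_i\le\rho_i$, so the right side is 1. If $i\notin A$ and either $A_i=\emptyset$ or $r_i=0$, the left side is 0. This covers $d=0$.

In the remaining case we use induction on $d$. Write $r=r_i$. Each selected child $y$ has $\rho_y=\rho_ir/m_i$. The $s$th smallest value of $T$ among the selected children is at least $T_{(s)}\ge sT_i/m_i$. Hence
$$\pi_i\le\frac1r\sum_{s=1}^r\mathbb P_W\Big(W_{d-1}\frac sr\,T_i\le\rho_i\Big)\le\int_0^1\mathbb P_W(W_{d-1}vT_i\le\rho_i)\,dv=\mathbb P_W(W_dT_i\le\rho_i).\qquad\square$$

The second lemma iterates the superuniformity lemmas of [16, 14]. It holds for arbitrary positive constants $q_j$. A ratio with denominator zero is read as zero.

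**Lemma 2.** *Let $Y$ be a vector that includes $(p_j)_{j\in A_i}$. Suppose that each $p_j$, $j\in A_i$, is valid and that $Y$ is positively dependent on it. Let $\sigma\ge0$ be a nonincreasing function of $Y$ with finitely many values. Then*
$$\mathbb E\,\frac{\mathbf 1\{T_i\le\sigma\}}{\sigma}\le\sum_{j\in A_i}\frac{w_j}{w_i}\,q_j .$$

*Proof.* The case $A_i=\emptyset$ is trivial.

Suppose $i\in A$. Let $t_1<\dots<t_n$ be those positive values of $\sigma'=q_i\sigma$ for which $\mathbb P(p_i\le t_a)>0$. Validity gives
$$\mathbb E\,\frac{\mathbf 1\{p_i\le\sigma'\}}{\sigma'}\le\sum_{a=1}^n\big\{\mathbb P(\sigma'\le t_a\mid p_i\le t_a)-\mathbb P(\sigma'<t_a\mid p_i\le t_a)\big\}.$$
The event $\{\sigma'\le t\}$ is increasing in $Y$. So for $a\ge2$ the subtracted term is at least $\mathbb P(\sigma'\le t_{a-1}\mid p_i\le t_{a-1})$. The sum is therefore at most 1 by telescoping, which is the claim.

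For other $i$ we use induction from the bottom of the tree. Let $r$ be the largest $s$ with $T_{(s)}\le\sigma s/m_i$, or $0$ if there is none. Then $\sigma'=\sigma r/m_i$ is a nonincreasing function of $Y$ with finitely many values. If $\sigma>0$ and $T_i\le\sigma$, then $r\ge1$ and exactly $r$ children have $T_y\le\sigma'$. Otherwise $\sigma'=0$. In both cases
$$\frac{\mathbf 1\{T_i\le\sigma\}}\sigma=\frac1{m_i}\sum_{y\in\mathcal F_i}\frac{\mathbf 1\{T_y\le\sigma'\}}{\sigma'} .$$
Apply the induction hypothesis to each child, and use $w_y=w_i/m_i$. $\square$

For a node $i$, let $\hat\rho_i>0$ be the value of $\rho_i$ that TreeBH would produce if $p_{i_1},\dots,p_{i_{|i|}}$ were replaced by zero. The number of BH rejections is nondecreasing in the testing level and nonincreasing in the $p$-values. It is unchanged when a rejected $p$-value is lowered. Induction along the path to $i$ gives two facts:

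- $\hat\rho_i$ is a nonincreasing function of the $p$-values of the siblings of $i_1,\dots,i_{|i|}$;
- $\hat\rho_i=\rho_i$ whenever TreeBH selects $i$.

Now put $d=\ell-k$ and $B=\{j_{\min(k,|j|)}:j\in A\}$. The set $B$ is an antichain, and the sets $A_i$, $i\in B$, partition $A$. Every $S\in\mathfrak S_k(A)$ has the same intersection $B'$ with $B$ as the TreeBH selection, with the same values of $u_i$ and $\rho_i$ on $B'$. By Lemma 1,
$$\max_{S\in\mathfrak S_k(A)}\mathrm{Err}_A(S)\le\mathbb E_W\,G(W_d),\qquad G(c)=\sum_{i\in B'}u_i\mathbf 1\{T_i\le\hat\rho_i/c\}.$$
Fix $c\in(0,1]$. We have $G(c)\le1$. Since $u_i=w_i/\hat\rho_i$ on $B'$, we also have
$$G(c)\le\frac1c\sum_{i\in B}w_i\frac{\mathbf 1\{T_i\le\hat\rho_i/c\}}{\hat\rho_i/c}.$$
Apply Lemma 2 with $\sigma=\hat\rho_i/c$ and with $Y$ the vector of Definition 1. This gives $\mathbb E\,G(c)\le\min(1,q_A/c)$. The expected maximum is therefore at most $\mathbb E\min(1,q_A/W_d)=\Psi_d(q_A)$.

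The two special cases follow from $\sum_{j\in A}w_j\le1$. $\square$

### Proof of Corollary 1

Case 1 is Theorem 1 with $A=\mathcal N^*$ and $k=\ell=L$, together with Remark 1.

In case 2, let $i$ be any true null. All leaves at or below $i$ are true nulls, and their weights sum to $w_i$. Apply Lemma 2 to these leaves with all constants equal to 1, so that $T_i=p_i$. Take $Y$ to be the vector of all leaf $p$-values, and take $\sigma=q_i\hat\rho_i$. This $\sigma$ is nonincreasing in $Y$ because Simes combinations are nondecreasing. We obtain
$$\mathbb E\big[u_i\mathbf 1\{i\in S\}\big]\le w_iq_i\,\mathbb E\frac{\mathbf 1\{p_i\le\sigma\}}\sigma\le w_iq_i .$$
Sum over $\mathcal N^\ell$ or over $\mathcal N^*$. $\square$

### Proof of Theorem 2

**Decomposition.** For $j\in A$ put $z_j=p_j/w_j$. Then (1) gives $u_j\le q/z_j$ for $j\in A\cap S$.

When $A_i\ne\emptyset$, call the element of $A_i$ with the smallest $z_j$ the *champion* of $i$, breaking ties by a fixed order. Denote its value by $z_i$. A child $y$ of $i$ is *secondary* if $A_y\neq\emptyset$ and its champion differs from that of $i$.

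For $j\in A$, the highest node with champion $j$ is either the root or a secondary child. Different $j$ give different nodes. Therefore, for every $S\in\mathfrak S_0(A)$,
$$\mathrm{Err}_A(S)\le\min(1,q/z_0)+\sum_{i\in S,\ |i|<\ell}K_i,\qquad K_i=\sum_{y\in S\cap\mathcal F_i\text{ secondary}}\min\Big(\frac{u_i}{r_i},\frac q{z_y}\Big). \tag{2}$$
A union bound gives $\mathbb P(z_0\le s)\le s$. The first term thus has mean at most $\Psi_1(q)$.

**Counting secondary children.** Let
$$N_i(s)=\#\{j\in A_i:w_iz_j\le s\},\qquad D_i=\int_0^\infty\frac{(N_i(s)-1-s)_+}{s^2}\,ds .$$
Neither depends on $S$. At most $(N_i(s)-1)_+$ secondary children of $i$ satisfy $w_iz_y\le s$.

The assumptions give
$$\mathbb EN_i(s)\le s,\qquad \mathbb E\big[N_i(s)(N_i(s)-1)\big]\le s^2,\qquad \operatorname{Var}N_i(s)\le s .$$
For $s\le1$ we use $(N-1)_+\le N(N-1)/2$. For $s>1$ we use $\mathbb E(N-\mathbb EN)_+\le\sqrt{\operatorname{Var}N}/2$. Hence
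$$\mathbb ED_i\le\int_0^1\tfrac12\,ds+\int_1^\infty\tfrac12s^{-3/2}\,ds=\tfrac32 .$$

**Levels $0,\dots,\ell-2$.** Let $r=r_i\ge1$ and $a=q\rho_i\le q$, so that $qw_i=au_i$. Each term of $K_i$ equals
$$\frac{qw_i}{\max(ar,\,w_iz_y)}=qw_i\int_{ar}^\infty\frac{\mathbf 1\{w_iz_y\le s\}}{s^2}\,ds .$$
Since $\min\{r,(N-1)_+\}\le\min(r,s)+(N-1-s)_+$,
$$K_i\le qw_i\{1+\log(1/a)+D_i\}=u_i\Psi_1(a)+qw_iD_i\le u_i\Psi_1(q)+qw_iD_i .$$
The contribution of level $h$ to (2) is thus at most $\Psi_1(q)+q\sum_{|i|=h}w_iD_i$. This bound is free of $S$ and has mean at most $\Psi_1(q)+\frac32q$.

**Level $\ell-1$.** Here the secondary children belong to $A$. By (1), the selected ones satisfy $w_iz_y\le s_0:=ar$. Hence $K_i\le qw_iX$, where $X=(N_i(s_0)-1)_+/s_0$. If $X>1$, monotonicity of $N_i$ gives
$$D_i\ge\int_{s_0}^{Xs_0}\frac{Xs_0-s}{s^2}\,ds=X-1-\log X\ge\tfrac23X-\log3 .$$
In all cases, then, $X\le\frac32(D_i+\log3)$. This bound is free of $S$ and has mean less than 4.

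Adding the contributions gives $\ell\,\Psi_1(q)+\frac32(\ell-1)q+4q$, which is the stated bound. $\square$

### Proof of Theorem 3

Theorem 1 gives the upper bound. Write $q=q^{(\ell)}$ and $d=\ell-k$. A tested hypothesis with $p$-value 0 is always rejected, and one with $p$-value 1 never is. We use such values for the false nulls, as Su [7] did for a single family.

A chain of false nulls with $p$-value 0, each an only child, can be placed above any example without changing its error.

For $d=0$, place a chain of length $\ell-1$ above a family with $M-1$ independent uniform true nulls and one false null with $p$-value 1. The error rate is $q(M-1)/M$ [5], which tends to $q$.

For $d\ge1$, a chain of length $k$ reduces the problem to $k=0$ and $\ell=d$. We assume this from now on.

**Construction.** Every node at level $h-1$ has $M_h$ children. Fix $\varphi,\varepsilon_1,\dots,\varepsilon_{d-1}\in(0,1)$. Each last-level family contains $\lceil\sqrt\varphi\,M_d\rceil$ false nulls, and its other members are true nulls. All hypotheses above level $d$ are false.

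Let $Z_0$ and the variables $V_j$ be independent and uniform. For $j$ at level $h\le d-1$ with parent $i$, use the Marshall–Olkin coupling [19]:
$$Z_j=\max\big\{Z_i^{1/\varepsilon_h},\,V_j^{1/(1-\varepsilon_h)}\big\},\qquad Q_j=Z_j/Z_i^{1/\varepsilon_h}.$$
For a true null $j$ with parent $y$, put
$$p_j=\max\Big\{\tau(Z_y),\frac{(V_j-\varphi)_+}{1-\varphi}\Big\},\qquad\tau(z)=\frac{\varphi z}{1-(1-\varphi)z}.$$

In the last-level family $\mathcal F_y$, the first $\lceil\varphi x_yM_d\rceil$ false nulls receive $p$-value 0, or all of them if there are fewer. The other false nulls receive 1. Here
$$x_y=(\varepsilon_{d-1}Q_y-1)_+\ \text{ if } d\ge2,\qquad x_0=\frac{(Z_0/q'-1)_+}{1-Z_0}\ \text{ if } d=1,$$
where $q'\in(0,q)$ is a further parameter.

The remaining $p$-values are assigned from the top down. For a selected $i$ at level $h-1\le d-2$, write $\varepsilon=\varepsilon_h$ and
$$\alpha_i=q\rho_i,\qquad\beta_i=Z_i^{1/\varepsilon}/\varepsilon,\qquad t_i=\{(1+\varepsilon)\beta_i/\alpha_i\}^{1/(1-\varepsilon)} .$$
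The children of $i$ with $Z_j\le t_i$ receive $p$-value 0. All other nodes above level $d$ receive 1. When $d\ge2$, note that $x_y=(Z_y/\beta_i-1)_+$, where $i$ is the parent of $y$.

**Dependence.** If $Z_i$ is uniform, then $-\log Z_j$ is the minimum of two independent exponential variables with rates $\varepsilon_h$ and $1-\varepsilon_h$. Moreover, $\log Q_j$ is the excess of the first over this minimum. So $Z_j$ is uniform, and it is independent of $Q_j$ by lack of memory.

For a true null $j$ with parent $y$,
$$\mathbb P(Z_y\le z,\ p_j\le t)=\min\{z(\varphi+(1-\varphi)t),\,t\}.$$
Thus $p_j$ is uniform. Differentiating in $t$ shows that, given $p_j=t$, the variable $Z_y$ is distributed as $\min\{\tau^{-1}(t),U/(1-\varphi)\}$ with $U$ uniform.

The sequence $Z_{j_0},\dots,Z_{j_{d-1}},p_j$ is a Markov chain, and hence so is its reversal. We can therefore generate the conditional law given $p_j=t$ in three steps:

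1. Draw $Z_y$ as above.
2. Move up the path by $Z_{j_{h-1}}=(Z_{j_h}/Q_{j_h})^{\varepsilon_h}$, drawing each $Q_{j_h}$ independently from its marginal law.
3. Generate the variables off the path from their own $V$'s.

The auxiliary variables have a law free of $t$. With them held fixed, all the $Z$'s and all true null $p$-values are nondecreasing in $t$. This proves $C_0$ in the PRDS sense.

In the same coupling, each $Q$ on the path is constant. Each $Q_y$ off the path, with parent $i$, equals $\max\{1,V_y^{1/(1-\varepsilon)}/Z_i^{1/\varepsilon}\}$ and is nonincreasing in $t$. For $d\ge2$, every $x_y$ is thus nonincreasing in $t$. The last-level false null $p$-values are then nondecreasing in $t$, so the whole of level $d$ is PRDS on the true nulls.

**Order of limits.** Below, $\liminf$ denotes the iterated lower limit along sequences
$$M_d\to\infty,\quad\varphi\to0,\quad M_{d-1}\to\infty,\quad\varepsilon_{d-1}\to0,\quad\dots,\quad M_1\to\infty,\quad\varepsilon_1\to0,$$
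with the first of these taken innermost. For a subtree, only its own parameters are involved. For $d=1$ we finish with $q'\uparrow q$. Fatou's lemma applies at each stage. We shall show that
$$\liminf\mathbb E(\mathrm{sFDP}^d\mid Z_0=z)\ge\Psi_{d-1}(q/z),\qquad0<z<1. \tag{3}$$
The theorem then follows, because $\int_0^1\Psi_{d-1}(q/z)\,dz=\Psi_d(q)$.

**The last level.** Suppose that $\mathcal F_y$ is tested at level $\alpha$, with $Z_y=z$ and $x_y=x$. As $M_d\to\infty$, the proportion of the family made up of true nulls with $p$-value $\tau(z)$ tends to $(1-\sqrt\varphi)\tau(z)/z$. For small $\varphi$, the proportion of zeros tends to $\varphi x$. Also, $\tau(z)/\varphi\to z/(1-z)$ as $\varphi\to0$.

It follows that BH eventually rejects both groups, provided that
$$z<\alpha\{1+(1-z)x\}.$$
It rejects no other false null. The $\liminf$ of the expected false discovery proportion in the family is then at least $1/\{1+(1-z)x\}$.

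If $d=1$, the proviso holds and the bound equals $\Psi_0(q'/z)$. This proves (3) for $d=1$.

If $d\ge2$, write $x=(z/\beta-1)_+$. The proviso holds whenever $\alpha(1-z)>\beta$. The bound is then at least $1/(1+x)=\Psi_0(\beta/z)$.

**Higher levels.** Let $i$ be selected at level $h\le d-2$. We claim that, given $Z_i=z$ and $\alpha_i=\alpha$, the probability that the walk from $i$ ends at a true null has an expectation with $\liminf$ at least $\Psi_{d-h-1}(\alpha/z)$. The case $h=0$ is (3).

We use downward induction on $h$. Write $\varepsilon=\varepsilon_{h+1}$, $M=M_{h+1}$, $\beta=\beta_i$ and $t=t_i$. Each selected child $j$ has $Z_j\le t$ and $q\rho_j=\alpha':=\alpha r_i/M$. If $\alpha'(1-t)>\beta$, the corresponding $\liminf$ for that child is at least $\Psi_{d-h-2}(\beta/Z_j)$. For $h=d-2$ this is the last-level bound. Otherwise it follows from the induction hypothesis, since $\alpha'>\beta$.

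As $\varepsilon\to0$, the definition of $t$ gives $t^\varepsilon\to z$. In particular $t$ is exponentially small in $1/\varepsilon$. Moreover,
$$\frac t{z^{1/\varepsilon}}=\frac{(1+\varepsilon)t^\varepsilon}{\varepsilon\alpha}\to\infty,\qquad\frac\beta t=\frac{\alpha\,t^{-\varepsilon}}{1+\varepsilon}\to\frac\alpha z .$$
For small $\varepsilon$ we therefore have $z^{1/\varepsilon}<t<1$ and $(1+\varepsilon)(1-t)>1$.

Fix such an $\varepsilon$ and let $M\to\infty$. Almost surely, $r_i/M\to t^{1-\varepsilon}$ and $\alpha'\to(1+\varepsilon)\beta$. So $\alpha'(1-t)>\beta$ eventually holds. By the law of large numbers, the average of the children's bounds tends to
$$\mathbb E\big[\Psi_{d-h-2}(\beta/Z_j)\mid Z_i=z,\ Z_j\le t\big].$$
Under this conditioning, $Z_j/t$ has distribution function $v^{1-\varepsilon}$ on $[z^{1/\varepsilon}/t,\,1]$. It converges in law to a uniform variable $U$ as $\varepsilon\to0$. The display thus tends to
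$$\mathbb E\,\Psi_{d-h-2}\big(\alpha/(zU)\big)=\Psi_{d-h-1}(\alpha/z),$$
as claimed. $\square$

### Proof of Theorem 4

Let $S$ be the TreeBH selection, and let $\tilde S\supseteq S$ be the selection of the given procedure.

First fix a vector of $p$-values and a level $h$. Consider the distribution concentrated at that vector. Take the true nulls to be the level-$h$ nodes with $p$-value 1, together with their descendants. Then $\mathcal N^h$ satisfies $C_0$. Hence, averaging over any randomization, the walk on $\tilde S$ visits a level-$h$ node with $p$-value 1 with probability at most $\gamma$. It visits some node with $p$-value 1 with probability at most $\ell\gamma$. This holds for every vector of $p$-values.

Now take the example in the proof of Theorem 3, with $k=0$ and $d=\ell$. Couple the walks on $S$ and $\tilde S$ so that they coincide until the second one leaves $S$. This is possible because a uniform child in $\tilde S$, conditioned to lie in $S$, is a uniform child in $S$.

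The node at which the second walk leaves $S$ was tested by TreeBH and not rejected. It therefore has $p$-value 1, or is a true null at level $\ell$. So whenever the first walk ends at a true null, the second one either ends at a true null or visits a $p$-value equal to 1. Hence
$$\mathbb E\big[\mathrm{Err}_{\mathcal N^\ell}(\tilde S)\mid Z_0\big]\ge\mathbb E\big[\mathrm{Err}_{\mathcal N^\ell}(S)\mid Z_0\big]-\ell\gamma .$$
The example satisfies $C_0$, so the left side has mean at most $\gamma$. Integrating over $\{Z_0\le\eta\}$ and using (3),
$$\gamma\ge\int_0^\eta\Psi_{\ell-1}(q/z)\,dz-\ell\gamma\eta=\eta\Psi_\ell(q/\eta)-\ell\gamma\eta .$$
For fixed $\eta$, we have $\eta\Psi_\ell(q/\eta)/\Psi_\ell(q)\to1$ as $q\to0$. Letting $\eta\to0$ afterwards gives the last assertion. $\square$

### Proof of Theorem 5

Theorem 2 gives the upper bound. For the lower bound, let $q$ be small and put $n=\lfloor1/(q\log(1/q))\rfloor\ge2$. Take the complete $M$-ary tree with $\ell$ levels, where $M>n$.

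Each last-level family contains $n$ false nulls and $M-n$ true nulls, and all higher hypotheses are false. The true null $p$-values are independent and uniform.

Assign the false null $p$-values recursively from the root. At a node $i$ of height $e=\ell-|i|\ge1$, let $P_i$ be the smallest true null $p$-value below $i$. Put $\nu_i=\lceil M^eP_i/q\rceil$.

- If $\nu_i>n$ and $e\ge2$, give $p$-value 0 to all children of $i$ and continue at each of them.
- If $\nu_i\le n$ and $e\ge2$, *stop*. Give $p$-value 0 to $\nu_i$ children of $i$, including the one that leads to the leaf attaining $P_i$. Also give 0 to the remaining internal nodes on the path to that leaf.
- If $\nu_i\le n$ and $e=1$, *stop*. Give $p$-value 0 to $\nu_i-1$ false nulls in $\mathcal F_i$.

All other false nulls receive $p$-value 1.

A stopping node $i$ has $\rho_i=1$ and $u_i=M^{e-\ell}$. The leaf attaining $P_i$ is rejected, because $P_i\le q\nu_i/M^e$. Its family has false discovery proportion 1 if $e\ge2$, and at least $1/\nu_i$ if $e=1$. The subtree of $i$ thus contributes at least $M^{e-\ell}/\nu_i$ to $\mathrm{sFDP}^\ell$. Different stopping nodes have disjoint subtrees.

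Fix a true null $j$, a height $e\in\{1,\dots,\ell\}$ and $\nu\in\{2,\dots,n\}$. Consider the event on which both of the following hold:

- $q(\nu-1)/M^e<p_j\le q\nu/M^e$;
- for each $e'\in\{e,\dots,\ell\}$, every other true null below the ancestor of $j$ of height $e'$ has $p$-value greater than $qn/M^{e'}$.

By independence and a union bound, this event has probability at least $qM^{-e}(1-\ell qn)$.

On this event, $p_j>q/M^e\ge qn/M^{e'}$ for every $e'>e$. So the recursion reaches the ancestor $i$ of $j$ of height $e$. It stops there, with $P_i=p_j$ and $\nu_i=\nu$.

There are $(1-n/M)M^\ell$ true nulls. Summing over $j$, $e$ and $\nu$ gives
$$\mathrm{sFDR}^\ell\ge\Big(1-\frac nM\Big)(1-\ell qn)\,\ell q\sum_{\nu=2}^n\frac1\nu .$$
Let $M\to\infty$. Since $qn\le1/\log(1/q)$ and $\log n\sim\log(1/q)$, the right side becomes $(1-o(1))\,\ell q\log(1/q)$. $\square$
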